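# Tight Trust Region Reward Optimization and an Advantage-Penalized Reward Optimization Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region Reward Optimization (TRRO) makes inverse reinforcement learning (IRL) monotone by bounding the expert likelihood from below by a surrogate minus a penalty. Its penalty scales as $|\mathcal A|H^4\epsilon$, where $H$ is the effective horizon and $\epsilon$ is the size of the reward change. We observe that this penalty is too large to allow any step. We replace it by an exponential moment of the advantages along rollouts of the current policy. In every MDP, the new penalty bounds the true surrogate error and has *relative* error at most $H^2\epsilon^2/2$. More generally, it is valid for suboptimal policies and is tight within a factor $1/(1-\kappa)$, where $\kappa<1$ is the policy's worst-state suboptimality under the new reward. No penalty based on rollouts of states, reward changes and advantages has a smaller factor. We also obtain a quadratic penalty that is tight on a trust region of optimal radius $\Theta(1/H)$. It yields an algorithm that uses one round of soft policy iteration per reward update and never decreases the likelihood. On any convex reward class of diameter $B$, it reaches accuracy $\zeta$ in $O((1+HB)\log((1+HB)/\zeta))$ updates. The factor $HB$ is optimal up to a logarithm for TRRO-type schemes.

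## 1 Introduction

A trust region method in reinforcement learning (RL) has to predict the effect of a policy change [16]. In IRL it has to predict the effect of a reward change, including the response of the optimal policy. Chen et al. [5] introduced TRRO for this purpose. They freeze the current policy in the likelihood and bound the resulting *surrogate error* $D$ by a multiple of $\epsilon$, the largest change in the reward.

Better bounds can be extracted from other work. An inequality of Moulin and Neu [14] implies $D\le H^2\epsilon^2/2$, which can still exceed the error of a given update by an arbitrary factor. The self-concordance results of [15, 17] determine $D$ up to constants in finite-horizon problems. Under stochastic dynamics, however, their general guarantee covers only steps of order $H^{-2}$. All of these bounds start from an exactly optimal policy. This leaves a **gap**: *how small can a valid penalty be, and is the optimal policy needed at all?*

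Our **key idea** is to let the agent control the transition noise. This relaxation turns $D$, the value of a control problem, into an expectation over rollouts. It costs little, because the noise can only be used to collect more of a nonnegative quantity whose expected total is already small.

Our contributions are as follows.

- We show that the TRRO update never changes the reward, and we compute the exact worst case of $D$ for each $\epsilon$. (Sec. 3)
- We prove a **two-sided likelihood bound**, $(1-\kappa)\Phi\le D\le\Phi$, for a rollout penalty $\Phi$. It allows suboptimal policies and continuous actions, and it does not depend on the size of the rewards. The factor $1-\kappa$ is optimal. We also give a quadratic version. (Sec. 4)
- We develop **Advantage-Penalized Reward Optimization** (APRO). It is monotone without exact policy optimization and converges linearly without strong concavity. We prove a nearly matching lower bound on the number of updates. (Sec. 5)

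For an optimal old policy the bounds compare as follows, where $N$ is the discounted sum of expected squared advantages.

| Source | Bound | Range |
|---|---|---|
| Chen et al. [5] | $D\le O(\lvert\mathcal A\rvert(R+\log\lvert\mathcal A\rvert)H^4)\,\epsilon$ | finite $\mathcal A$, rewards bounded by $R$ |
| Consequence of [14] | $D\le H^2\epsilon^2/2$ | all $\epsilon$ |
| Self-concordance [15, 17] | $D\asymp N$ | steps $O(H^{-2})$, finite horizon |
| **Theorem 3** | $(1-H^2\epsilon^2/2)\,\Phi\le D\le\Phi$ | all $\epsilon$ |
| **Theorem 5** | $N/4\le D\le N$ | $\epsilon\le 1/(4H)$ |

## 2 Preliminaries

We work with standard Borel state and action spaces $\mathcal S,\mathcal A$, a transition kernel $P$, an initial distribution $\eta$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $Pv(s,a)=\mathbb E[v(s')\mid s,a]$. Rewards are bounded and measurable. Fix a finite nonzero measure $\mu$ on $\mathcal A$, which is the counting measure when $\mathcal A$ is finite. Learner policies are stationary and have bounded log-densities with respect to $\mu$. The expert policy $\pi_E$ is unrestricted.

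The occupancy measure is defined by $\mathbb E_{\rho^\pi}[f]=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi f(s_t,a_t)$ and has mass $H$. For every bounded $v:\mathcal S\to\mathbb R$, telescoping gives
$$\mathbb E_{\rho^\pi}[v-\gamma Pv]=\mathbb E_\eta[v].\tag{1}$$

### 2.1 Maximum Entropy RL

The soft return is $J(\pi,r)=\mathbb E_{\rho^\pi}[r-\log\pi]=\mathbb E_\eta V_r^\pi$, where
$$Q_r^\pi=r+\gamma PV_r^\pi,\qquad V_r^\pi=\mathbb E_{a\sim\pi}[Q_r^\pi-\log\pi].$$
The optimal values and the optimal policy satisfy
$$Q_r^*=r+\gamma PV_r^*,\qquad V_r^*=\log\int e^{Q_r^*}d\mu,\qquad \pi_r=e^{Q_r^*-V_r^*}.$$
By contraction, all four value functions are $H$-Lipschitz in $r$ for the supremum norm. The functions $Q_r^\pi$ and $V_r^\pi$ are affine in $r$. One round of *soft policy iteration* [8] maps $\pi$ to $\pi^+\propto\exp Q_r^\pi$.

### 2.2 Maximum Likelihood IRL

By (1), the expert log-likelihood can be written as follows [18]:
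$$\ell(r):=\mathbb E_{\rho^{\pi_E}}[\log\pi_r]=\mathbb E_{\rho^{\pi_E}}[r]-J(\pi_r,r).$$
Freezing a policy $\pi$ gives the surrogate $\ell_\pi(r):=\mathbb E_{\rho^{\pi_E}}[r]-J(\pi,r)$, which is affine in $r$. Let $W_r^\pi=V_r^*-V_r^\pi\ge0$. We use three measures of error:
$$D_\pi(r):=\ell_\pi(r)-\ell(r)=\mathbb E_\eta W_r^\pi,\qquad \kappa_\pi(r):=\|W_r^\pi\|_\infty,\qquad L_\pi(r):=\|\log(\pi_r/\pi)\|_\infty .$$
For an update $r_{\rm old}\to r$, write $\delta=r-r_{\rm old}$, $\epsilon=\|\delta\|_\infty$ and $\pi_{\rm old}=\pi_{r_{\rm old}}$. The Lipschitz bounds give $L_{\pi_{\rm old}}(r)\le2H\epsilon$.

### 2.3 Trust Region Reward Optimization

For finite $\mathcal A$ and rewards bounded by $R$, the main theorem of Chen et al. [5, Theorem 3] states that
$$\ell(r)\ge\ell_{\pi_{\rm old}}(r)-C\epsilon,\qquad C=2|\mathcal A|H^2+\big((5-\gamma)R+(2+\gamma-\gamma^2)\log|\mathcal A|\big)|\mathcal A|H^4.\tag{2}$$
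TRRO alternates exact policy optimization with maximization of the right-hand side.

## 3 A Worst-Case View of Reward Updates

We first ask what a penalty depending only on $\epsilon$ can achieve.

**Proposition 1.** *The unique maximizer of $\ell_{\pi_{\rm old}}(r)-C\epsilon$ is $r=r_{\rm old}$.*

*Proof.* Both occupancy measures have mass $H$, so $\ell_{\pi_{\rm old}}(r)-\ell_{\pi_{\rm old}}(r_{\rm old})\le2H\epsilon$. Moreover $C>2H$. ∎

The monotone sequence produced by (2) is therefore constant. The exact worst case is described by
$$\psi(x):=x\coth x-1+\log\frac{\sinh x}{x},\qquad\psi(0):=0.$$

**Proposition 2.** *For every update,*
$$D_{\pi_{\rm old}}(r)\le\kappa_{\pi_{\rm old}}(r)\le\psi(H\epsilon)\le\min\{H^2\epsilon^2/2,\ 2H\epsilon\}.\tag{3}$$
*For every $\gamma$ and $\epsilon$, some MDP with three states and two actions has $D_{\pi_{\rm old}}(r)=\psi(H\epsilon)$. For an arbitrary policy $\pi$,*
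$$\sqrt{2\kappa_\pi(r)}\le\sqrt{2\kappa_\pi(r_{\rm old})}+H\epsilon.\tag{4}$$

*Proof.* In Appendix A.1. ∎

The first step of the proof is a dual form of [14, Lemma A.1]. Since $\psi(x)/x\to2$, a valid penalty $c(\gamma)\epsilon$ must have $c(\gamma)\ge2H$, and then it never certifies a strict improvement. The penalty $\psi(H\epsilon)$ does allow progress. However, it charges every direction equally, even directions that leave the optimal policy unchanged.

## 4 Tight Trust Region Reward Optimization

We now give a penalty that tracks the error of each individual update. Define the *soft advantage*
$$A_r^\pi:=Q_r^\pi-V_r^\pi-\log\pi.$$
It is affine in $r$, has mean zero under $\pi(\cdot|s)$, and requires only policy evaluation. For $\pi=\pi_{\rm old}$ it is the ordinary advantage function of the reward change $\delta$. Our penalty is
$$\Phi_\pi(r):=\sum_{T\ge0}(1-\gamma)\gamma^T\log\mathbb E_\pi\exp\Big(\sum_{t=0}^TA_r^\pi(s_t,a_t)\Big).\tag{5}$$
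It is convex in $r$ and satisfies $0\le\Phi_\pi(r)\le H\|A_r^\pi\|_\infty$.

**Theorem 3.** *For every policy $\pi$ and every reward $r$,*
$$\ell_\pi(r)-\Phi_\pi(r)\ \le\ \ell(r)\ \le\ \ell_\pi(r)-\big(1-\kappa_\pi(r)\big)\Phi_\pi(r).\tag{6}$$
*In particular,*
$$\big(1-\tfrac12H^2\epsilon^2\big)\Phi_{\pi_{\rm old}}(r)\le D_{\pi_{\rm old}}(r)\le\Phi_{\pi_{\rm old}}(r).$$

*Proof.* In Appendix A.2. ∎

Since $\|A_r^{\pi_{\rm old}}\|_\infty\le2H\epsilon$, we have $\Phi_{\pi_{\rm old}}(r)\le2H^2\epsilon\le C\epsilon$. Thus (6) implies (2) on every instance. For $\epsilon\le1/(5H)$, the true error is at least 98% of the penalty, whatever the MDP and the direction of the step.

Monotonicity no longer depends on the policy optimizer.

**Corollary 4.** *Let $\pi_0,\pi_1,\dots$ be arbitrary policies. Suppose that for each $k$, either $r_{k+1}=r_k$ or*
$$\ell_{\pi_k}(r_{k+1})-\ell_{\pi_k}(r_k)\ge\Phi_{\pi_k}(r_{k+1}).$$
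*Then $\ell(r_k)$ is nondecreasing. Suppose also that $\theta\mapsto r_\theta$ is differentiable in the supremum norm, that $r_k=r_{\theta_k}$ and $\pi_k=\pi_{r_k}$, and that $\nabla_\theta\ell(r_{\theta_k})\ne0$. Then all sufficiently short gradient steps satisfy the condition strictly.*

*Proof.* By (6), the condition gives $\ell(r_{k+1})\ge\ell_{\pi_k}(r_k)\ge\ell(r_k)$. For the second claim, (3) and (6) show that $D_{\pi_k}$ and $\Phi_{\pi_k}$ are $O(\|\theta-\theta_k\|^2)$, whereas the gain in $\ell$ is of first order. ∎

**A quadratic penalty.** If a constant factor is acceptable, we can use a penalty that is a sum over single transitions:
$$N_\pi(r):=\mathbb E_{\rho^\pi}\big[(A_r^\pi)^2\big].$$

**Theorem 5.** *For every $\pi$ and $r$, with the arguments suppressed,*
$$\Big(\sqrt{(2-2L/3)_+}-\sqrt{2\kappa}\Big)\sqrt D\ \le\ \sqrt N\ \le\ \Big(\sqrt{2+L}+\sqrt{2\kappa}\Big)\sqrt D.\tag{7}$$
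*Consequently $N\le(4+2L+4\kappa)D$ always holds. If $\kappa\le1/32$ and $L\le1/2$, then $D\le N\le4D$. These two conditions hold when $\pi=\pi_{\rm old}$ and $\epsilon\le1/(4H)$.*

*Proof.* In Appendix A.3. ∎

The radius $1/H$ has the right order. In the three-state example of Appendix A.1, $D/N$ approaches $(e^{2x}-1-2x)/(4x^2)$ with $x=H\epsilon$. So no constant multiple of $N$ remains valid as $H\epsilon\to\infty$.

**Optimality.** Solving the RL problem for the new reward gives $D$ exactly, so a lower bound must specify the information available. A *rollout penalty* is any rule $\mathsf P$ that assigns a number in $[0,\infty]$ to $\gamma$, $\epsilon$ and the law under $\pi_{\rm old}$ of the whole sequence
$$\big(s_t,\ \delta(s_t,a_t),\ A_r^{\pi_{\rm old}}(s_t,a_t)\big)_{t\ge0}.$$
It is *valid* if $D_{\pi_{\rm old}}(r)\le\mathsf P$ for all finite MDPs and all updates. Examples are $\psi(H\epsilon)$, $\Phi$, and the rule that returns $N$ when $\epsilon\le1/(4H)$ and $\infty$ otherwise.

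**Theorem 6.** *Let $\bar\kappa\in(0,1)$. Then*
$$\inf_{\mathsf P\ \mathrm{valid}}\ \sup\ \frac{\mathsf P}{D_{\pi_{\rm old}}(r)}=\frac1{1-\bar\kappa},$$
*where the supremum is over finite MDPs, discount factors and updates with $D_{\pi_{\rm old}}(r)>0$ and $\kappa_{\pi_{\rm old}}(r)\le\bar\kappa$. The infimum is attained by $\Phi$. For $\bar\kappa\ge1$, the supremum is infinite for every valid $\mathsf P$.*

*Proof.* In Appendix A.4. ∎

## 5 Advantage-Penalized Reward Optimization Algorithm

We now use the quadratic penalty to build a single-loop method. Call a pair $(\pi,r)$ *warm* if $\kappa_\pi(r)\le1/800$ and $L_\pi(r)\le1/10$. A constant reward with the uniform policy is warm. For any other reward, finitely many rounds of soft policy iteration produce a warm pair (Lemma 11).

> **Algorithm 1: APRO**
>
> **Input:** a reward class $\mathcal R$, a warm pair $(\pi_0,r_0)$ with $r_0\in\mathcal R$, and a tolerance $\xi\ge0$.
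>
> For $k=0,1,\dots$:
>
> 1. Find $\hat r$ that maximizes
> $$F_k(r):=\mathbb E_{\rho^{\pi_E}}[r-r_k]-\mathbb E_{\rho^{\pi_k}}[r-r_k]-2N_{\pi_k}(r)$$
> to within $\xi$ over $\mathcal T_k:=\{r\in\mathcal R:\|r-r_k\|_\infty\le1/(5H)\}$.
> 2. Set $r_{k+1}=\hat r$ if $F_k(\hat r)\ge0$, and $r_{k+1}=r_k$ otherwise.
> 3. Set $\pi_{k+1}\propto\exp Q^{\pi_k}_{r_{k+1}}$.

For linear rewards, $F_k$ is a concave quadratic function of the parameter. Its coefficients come from evaluating the features and the entropy under $\pi_k$, and the same evaluation supplies step 3.

**Theorem 7.** *For any class $\mathcal R$, APRO satisfies $\ell(r_0)\le\ell(r_1)\le\cdots$. Suppose that $\mathcal R$ is convex, with diameter at most $B$ in the supremum norm. Let $\ell^*=\sup_{\mathcal R}\ell$ and $\lambda=1/(48(1+HB))$. Then*
$$\ell^*-\ell(r_k)+32D_{\pi_k}(r_k)\le(1-\lambda)^k\big(\ell^*-\ell(r_0)+32D_{\pi_0}(r_0)\big)+\xi/\lambda.$$
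*The same holds if step 3 is replaced by exact policy optimization.*

*Proof.* In Appendix A.5. ∎

The initial error on the right is at most $2HB+1/25$. Taking $\xi\le\lambda\zeta/2$ gives the complexity stated in the abstract. The class may be infinite-dimensional and need not contain a reward that explains the expert. No coverage or eigenvalue condition appears.

A better penalty cannot remove the factor $HB$. Call an update *certified* by $\mathsf P$ if $\ell_{\pi_{\rm old}}(r)-\ell_{\pi_{\rm old}}(r_{\rm old})\ge\mathsf P$.

**Theorem 8.** *Let $\gamma\in(0,1)$ and let $b\ge2$ be an even integer. There are a finite MDP, a segment $\mathcal R$ of rewards with $HB=b$ containing the expert's reward, and $r_0\in\mathcal R$ with the following property. Any sequence of updates in $\mathcal R$ that starts at $r_0$ and is certified by valid rollout penalties needs at least*
$$\frac{\gamma\,b}{32\log(36b+9)}$$
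*steps to halve the gap $\ell^*-\ell(r_0)$.*

*Proof.* In Appendix A.6. ∎

## 6 Related Work

**Monotone and single-loop IRL.** The surrogate and the minorization scheme are those of Chen et al. [5]. Their practical algorithm, PIRO, uses an adaptively weighted $L^2$ penalty that their theorem does not cover. Diwan et al. [7] obtain monotone dual improvement for reverse-KL occupancy matching, using function-space reward updates and trust-region-optimal policies. Our result concerns the likelihood over a prescribed reward class. Zeng et al. [18] prove sublinear rates for a single-loop likelihood method. Alternating a reward fit with one round of policy iteration goes back to Aguirregabiria and Mira [1]. The comparison-point argument in Theorem 7 is adapted from trust-region Newton methods [6, 9].

**Curvature of the likelihood.** The closest two-sided estimates are those of Schlaginhaufen and Kamgarpour [15], also used by Villin et al. [17]. These works express the Hessian as a second moment of advantages. They control its variation by a pathwise bound on cumulative advantages. For bounded features and horizon $T$, their general bound is of order $T^2$, improving to order $T$ under deterministic dynamics. In discounted problems the cumulative advantage need not be bounded. Theorem 5 needs no such bound, and it gives radius $1/(4T)$ for stochastic finite-horizon problems as well (Appendix A.3). Their results also compare Hessians in all directions, which ours do not.

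**Relaxations and soft policy iteration.** That exponential moments overestimate soft values under stochastic dynamics is familiar from control as inference [11]. Using advantages in place of rewards parallels the martingale penalties of information relaxation [3]. Our proof of tightness is a discounted version of Khas'minskii's lemma [10]. Theorem 5 combines the soft suboptimality identity [13] with a total-variance argument in the style of [2]. Local quadratic convergence of soft policy iteration is known [4, 12]. Lemma 11 is the statewise, horizon-free form that we need.

## 7 Conclusion

We replaced the TRRO penalty by one that matches the true surrogate error up to the factor $1/(1-\kappa)$, which is optimal among rollout penalties. Because our bounds hold for suboptimal policies, they give a monotone and linearly convergent method with one policy iteration round per update.

**Limitations.** We assume exact policy evaluation and exact expectations, and we report no experiments. The linear rate requires a convex reward class. Theorem 6 concerns guarantees that are uniform in $\gamma$. Theorem 8 concerns updates certified from the optimal old policy, and is not a lower bound for all IRL algorithms.

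**Future work.** It remains to prove finite-sample guarantees with a learned critic, and to close the logarithmic gap between Theorems 7 and 8.

## References

[1] V. Aguirregabiria and P. Mira. Swapping the nested fixed point algorithm: A class of estimators for discrete Markov decision models. *Econometrica*, 2002.

[2] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[3] D. B. Brown, J. E. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 2010.

[4] S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

[5] Y. Chen, M. Zou, J. Zhang, Y. Zhang, J. Yang, G. Gendron, L. Zhang, J. Liu and M. J. Witbrock. Trust region reward optimization and proximal inverse reward optimization algorithm. *NeurIPS*, 2025. arXiv:2509.23135.

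[6] M. B. Cohen, A. Mądry, D. Tsipras and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.

[7] A. Diwan, D. Tateo, C. E. Mower, H. Bou Ammar, J. Peters and O. Arenz. Trust region inverse reinforcement learning: Explicit dual ascent using local policy updates. *ICML*, 2026. arXiv:2605.11020.

[8] T. Haarnoja, A. Zhou, P. Abbeel and S. Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. *ICML*, 2018.

[9] S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

[10] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 1959.

[11] S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.

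[12] J. Liu, W. Li and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

[13] J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[14] A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. *ICML*, 2023. arXiv:2302.14004.

[15] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[16] J. Schulman, S. Levine, P. Moritz, M. Jordan and P. Abbeel. Trust region policy optimization. *ICML*, 2015.

[17] V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.

[18] S. Zeng, C. Li, A. Garcia and M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. *NeurIPS*, 2022.

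## Appendix A Proofs

### A.1 Proof of Proposition 2

Assume $x:=H\epsilon>0$, since the case $\epsilon=0$ is trivial.

**Upper bound.** Let $U=V_r^*-V_{r_{\rm old}}^*$. The Bellman equations and convexity of the exponential give
$$e^U=\mathbb E_{a\sim\pi_{\rm old}}e^{\delta+\gamma PU}\le\mathbb E_{a\sim\pi_{\rm old}}\big[(1-\gamma)e^{H\delta}+\gamma Pe^U\big].$$
Fix a state $s$. Let $X\in[-x,x]$ be the value of $H\delta$ at a pair drawn from the normalized occupancy measure of $\pi_{\rm old}$ started at $s$. Iterating the inequality gives $e^{U(s)}\le\mathbb Ee^X$. Also $V_r^{\pi_{\rm old}}(s)=V^*_{r_{\rm old}}(s)+\mathbb EX$.

Put $m=\mathbb EX$. Bounding the exponential by its chord on $[-x,x]$ gives
$$W_r^{\pi_{\rm old}}(s)\le\log\mathbb Ee^X-m\le\log\Big(\cosh x+m\frac{\sinh x}x\Big)-m.\tag{8}$$
The right-hand side is concave in $m$. It is maximal at $m^*=1-x\coth x\in(-x,0)$, where it equals $\psi(x)$. It also equals $\log\mathbb Ee^{Y-\mathbb EY}$ for a variable $Y\in\{\pm x\}$ with mean $m$. Hence it is at most $2x$, and at most $x^2/2$ by Hoeffding's lemma. This proves (3).

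**Equality.** At the initial state, let action $a\in\{\pm1\}$ lead to an absorbing state labelled $a$. Let $\delta=a\epsilon$ for that action and throughout that absorbing state. Let $r_{\rm old}=\log\pi$, where $\pi$ plays $+1$ with probability $p$ at the initial state and is uniform elsewhere. Then $V^*_{r_{\rm old}}=0$ and $\pi_{\rm old}=\pi$, and
$$D=\log\big(pe^x+(1-p)e^{-x}\big)-(2p-1)x,\qquad N=4p(1-p)x^2.$$
Choosing $(2p-1)x=m^*$ gives $D=\psi(x)$. Letting $p\to0$ instead gives the limit of $D/N$ quoted after Theorem 5.

**Arbitrary policies.** Fix $s$ and put $f(t)=W^\pi_{r_{\rm old}+t\delta}(s)$. The difference $f(t)-W^{\pi_{\rm old}}_{r_{\rm old}+t\delta}(s)$ is affine in $t$, so it equals $f(0)+\beta t$ for some $\beta$. By (3),
$$0\le f(t)\le f(0)+\beta t+t^2x^2/2\qquad\text{for all }t\in\mathbb R.$$
Nonnegativity of this quadratic forces $|\beta|\le x\sqrt{2f(0)}$. Therefore $2f(1)\le(\sqrt{2f(0)}+x)^2$. Taking the supremum over $s$ proves (4). ∎

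### A.2 Proof of Theorem 3

We bound $D$ by $\Phi$ (Lemma 9), and then bound $\Phi$ by the gain from one round of policy iteration (Lemma 10). Fix $\pi$ and $r$ and suppress them from the notation. Write
$$u=\gamma PW,\qquad z=\log(\pi_r/\pi),\qquad w_T=(1-\gamma)\gamma^T,\qquad M_T=\sum_{t=0}^TA(s_t,a_t).$$
Since $Q^*=Q^\pi+u$ and $V^*=V^\pi+W$, we have
$$z=A+u-W.\tag{9}$$

**Lemma 9.** $D\le\Phi$.

*Proof.* Let $Z_T=\sum_{t\le T}z(s_t,a_t)$. This is the log-likelihood ratio of $(s_0,a_0,\dots,s_T,a_T)$ under $\pi_r$ relative to $\pi$. By (1), (9) and the identity $\sum_{T\ge t}w_T=\gamma^t$,
$$D=\mathbb E_{\rho^{\pi_r}}[W-u]=\mathbb E_{\rho^{\pi_r}}[A-z]=\sum_Tw_T\,\mathbb E_{\pi_r}[M_T-Z_T].$$
By Jensen's inequality, $\mathbb E_{\pi_r}[M_T-Z_T]\le\log\mathbb E_{\pi_r}e^{M_T-Z_T}=\log\mathbb E_\pi e^{M_T}$. ∎

**Lemma 10.** *Let $G=V^{\pi^+}-V^\pi$. Then $0\le G\le W$ and $(1-\kappa)\Phi\le\mathbb E_\eta G$.*

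*Proof.* Put $c(s)=\log\mathbb E_{a\sim\pi}e^{A(s,a)}$. Jensen's inequality gives $c\ge0$. We have $\pi^+=\pi e^{A-c}$, and hence
$$r-\log\pi^+=c+V^\pi-\gamma PV^\pi.$$
Let $P^+$ be the state transition kernel of $\pi^+$. Taking discounted sums under $\pi^+$ gives
$$G=\sum_{t\ge0}(\gamma P^+)^tc,\qquad\text{so}\qquad G=c+\gamma P^+G.\tag{10}$$
Thus $0\le c\le G$, and $G\le W$ by optimality of $V^*$. The remaining claim is trivial for $\kappa\ge1$, so assume $\kappa<1$.

Let $S_T=\sum_{t\le T}c(s_t)$. Changing measure from $\pi$ to $\pi^+$ gives
$$\mathbb E_\pi e^{M_T}=\mathbb E_{\pi^+}e^{S_T}.\tag{11}$$
Define $h=1+G/(1-\kappa)$, so that $1\le h\le1/(1-\kappa)$. By (10),
$$1-\gamma+\gamma P^+h=h-\frac c{1-\kappa}\le h(1-c)\le he^{-c}.$$
Equivalently, $h\ge e^c(1-\gamma+\gamma P^+h)$. Iterate this inequality $n$ times and drop the nonnegative remainder to obtain
$$h(s)\ge\sum_{T<n}w_T\,\mathbb E_{\pi^+}[e^{S_T}\mid s_0=s].$$
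Let $n\to\infty$ and integrate over $\eta$. Using (11) and $\log y\le y-1$,
$$\Phi\le\sum_Tw_T\big(\mathbb E_{\pi^+}e^{S_T}-1\big)\le\mathbb E_\eta h-1=\frac{\mathbb E_\eta G}{1-\kappa}.\qquad∎$$

**Proof of Theorem 3.** The two lemmas give $(1-\kappa)\Phi\le\mathbb E_\eta G\le D\le\Phi$, which is (6). The statement for $\pi_{\rm old}$ follows from (3). ∎

We record a consequence for use in Theorem 7.

**Lemma 11.** *Pointwise, $W_r^{\pi^+}\le\kappa_\pi(r)\,W_r^\pi$. Moreover $\kappa_{\pi^+}(r)\le\gamma\kappa_\pi(r)$ and $L_{\pi^+}(r)\le\kappa_\pi(r)$.*

*Proof.* For $\kappa<1$, apply Lemmas 9 and 10 with $\eta$ a point mass. They give $G\ge(1-\kappa)W$, which also holds trivially for $\kappa\ge1$. Hence $W^{\pi^+}_r=W-G\le\kappa W$.

Next, $0\le u\le\gamma\kappa$. By (9), $W=\log\mathbb E_{a\sim\pi}e^{A+u}\le c+\gamma\kappa\le G+\gamma\kappa$, which is the second claim. Finally, $\log(\pi_r/\pi^+)=u-\log\mathbb E_{a\sim\pi^+}e^u$ is a difference of two numbers in $[0,\kappa]$. ∎

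### A.3 Proof of Theorem 5

Keep the notation of Appendix A.2. Let $\|\cdot\|$ be the norm of $L^2(\rho^\pi)$, and let $\phi(y)=e^y-1-y\ge0$. Since $\mathbb E_{a\sim\pi}e^z=1$ and $\mathbb E_{a\sim\pi}A=0$, (9) gives
$$d(s):=\mathbb E_{a\sim\pi}\phi(z)=W(s)-\mathbb E_{a\sim\pi}u.$$
By (1), $\mathbb E_{\rho^\pi}[d]=D$.

**The norm of $z$.** For all real $y$,
$$(2-2|y|/3)\,\phi(y)\le y^2\le(2+|y|)\,\phi(y).$$
The left inequality is trivial for $|y|\ge3$. For $|y|<3$ it follows from the power series and $(j+2)!\ge2\cdot3^j$. The right inequality is clear for $y\ge0$. For $y=-t<0$ it is equivalent to $\tanh(t/2)\le t/2$. Integrating,
$$(2-2L/3)_+\,D\le\|z\|^2\le(2+L)D.\tag{12}$$

**The distance from $z$ to $A$.** Jensen's inequality gives $u^2\le\gamma P(W^2)$. Therefore
$$\mathbb E_{a\sim\pi}(u-W)^2=\mathbb E_{a\sim\pi}u^2-W^2+2Wd\le\mathbb E_{a\sim\pi}\big[\gamma P(W^2)-W^2\big]+2\kappa d.$$
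Integrating, and applying (1) to $W^2$,
$$\|z-A\|^2=\|u-W\|^2\le2\kappa D-\mathbb E_\eta W^2\le2\kappa D.\tag{13}$$

The triangle inequality, (12) and (13) prove (7). Squaring its upper bound gives $N\le(4+2L+4\kappa)D$. For $\kappa\le1/32$ and $L\le1/2$, use $\sqrt{5/3}-1/4>1$ and $\sqrt{5/2}+1/4<2$. The last assertion follows from (3) and $L_{\pi_{\rm old}}(r)\le2H\epsilon$. ∎

*Finite horizons.* For horizon $T$, include the stage in the state, take $\gamma=1$, and set all values to zero after the last stage. Identity (1) holds for such functions, so the proof of (7) is unchanged. In Appendix A.1, iterate $e^U\le\mathbb E_{a\sim\pi_{\rm old}}[e^\delta Pe^U]$ instead. Then (8) holds with $X$ the sum of the remaining reward changes and $x=T\epsilon$. Also $L\le2T\epsilon$. Hence Theorem 5 holds with $T$ in place of $H$.

### A.4 Proof of Theorem 6

Theorem 3 shows that $\Phi$ is valid and has ratio at most $1/(1-\bar\kappa)$. For the converse we construct two MDPs that no rollout penalty can distinguish.

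**Construction.** Put $q=1-\bar\kappa$ and fix an integer $m>1/q$. The states are $0,1,2$, with $0$ initial and $2$ absorbing. The actions are pairs $(\sigma,j)\in\{\pm1\}\times\{1,\dots,m\}$. Let $r_{\rm old}\equiv-\log(2m)$, so that $\pi_{\rm old}$ is uniform. Let $\delta=\sigma\epsilon$ at state $1$ and $\delta=0$ elsewhere, where $\log\cosh\epsilon=\bar\kappa/m$.

Each transition is driven by a number $Y\in\{1,\dots,m\}$:

- State $0$ moves to $1$ if $Y=1$, and to $2$ otherwise.
- State $1$ moves to $2$ if $Y=1$, and stays at $1$ otherwise.

In the MDP $\mathcal M$, the number $Y$ is fresh uniform noise. In the MDP $\mathcal M'$, it is the action component $j$. In both, $V_r^{\pi_{\rm old}}=0$ and $A_r^{\pi_{\rm old}}=\delta$, and the sequence $(s_t,\delta(s_t,a_t))$ has the same law. So $\mathsf P$ takes the same value on both. By validity, this value is at least the surrogate error $D'$ of $\mathcal M'$.

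**The error in $\mathcal M$.** The Bellman equation reads $W(1)=\bar\kappa/m+\gamma(1-1/m)W(1)$, so $0<W(1)\le\bar\kappa$. Also $W(2)=0$ and $W(0)=\gamma W(1)/m$. Thus $\kappa\le\bar\kappa$ and $0<D\le\bar\kappa/m$.

**The error in $\mathcal M'$.** Consider the following policy. At state $0$ it chooses $j=1$ with probability $1/(qm)$. At state $1$ it chooses $j=1$ with probability $q/m$, and independently chooses $\sigma$ with probability proportional to $e^{\sigma\epsilon}$. All remaining choices are uniform. Its soft return is a lower bound on $D'$. Writing $\mathrm{kl}$ for the binary relative entropy,
$$D'\ge-\mathrm{kl}\Big(\frac1{qm}\Big\|\frac1m\Big)+\frac\gamma{qm}\cdot\frac{\bar\kappa/m-\mathrm{kl}(q/m\,\|\,1/m)}{1-\gamma(1-q/m)}.$$
Multiply the right-hand side by $m$, let $\gamma\to1$, and then let $m\to\infty$. Since $m\,\mathrm{kl}(v/m\|1/m)\to v\log v-v+1$ for fixed $v>0$, the limit is
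$$\Big(\frac{\log q}q+\frac1q-1\Big)+\frac{\bar\kappa-(q\log q-q+1)}{q^2}=\frac{\bar\kappa}q.$$
On $\mathcal M$ we have $\mathsf P/D\ge mD'/\bar\kappa$, so the supremum is at least $1/q$. Letting $\bar\kappa\uparrow1$ proves the last claim. ∎

### A.5 Proof of Theorem 7

Write $D_k=D_{\pi_k}(r_k)$ and $D_k'=D_{\pi_k}(r_{k+1})$.

**The pairs stay warm.** Suppose that $(\pi_k,r_k)$ is warm and $r\in\mathcal T_k$. By (4), $\sqrt{2\kappa_{\pi_k}(r)}\le1/20+1/5$, so $\kappa_{\pi_k}(r)\le1/32$. Since $\log\pi_r$ is $2H$-Lipschitz in $r$, we also have $L_{\pi_k}(r)\le1/10+2/5=1/2$. Theorem 5 gives
$$D_{\pi_k}(r)\le N_{\pi_k}(r)\le4D_{\pi_k}(r)\qquad(r\in\mathcal T_k).\tag{14}$$
Applying Lemma 11 at $r_{k+1}\in\mathcal T_k$ gives
$$\kappa_{\pi_{k+1}}(r_{k+1})\le\frac1{1024},\qquad L_{\pi_{k+1}}(r_{k+1})\le\frac1{32},\qquad32D_{k+1}\le D_k'.\tag{15}$$
So every pair is warm. Step 3 enters the proof only through (15), which exact policy optimization also satisfies.

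**Monotonicity.** A rejected proposal leaves $\ell$ unchanged. For an accepted proposal, (14) gives
$$\ell(r_{k+1})-\ell(r_k)=F_k(\hat r)+2N_{\pi_k}(\hat r)-D_k'+D_k\ge F_k(\hat r)+D_k'+D_k\ge0.\tag{16}$$

**A comparison point.** Let $\mathcal R$ be convex and fix any $r^*\in\mathcal R$. Put $g_k=\ell(r^*)-\ell(r_k)$ and $D^*=D_{\pi_k}(r^*)$. The Lipschitz bounds give $\kappa_{\pi_k}(r^*)\le1/800+2HB$ and $L_{\pi_k}(r^*)\le1/10+2HB$. By Theorem 5,
$$N_{\pi_k}(r^*)\le12(1+HB)D^*=\frac{D^*}{4\lambda}.$$
The reward $\tilde r=(1-\lambda)r_k+\lambda r^*$ lies in $\mathcal T_k$, because $\lambda B\le1/(48H)$. Since $A_r^{\pi_k}$ is affine in $r$,
$$N_{\pi_k}(\tilde r)\le2N_{\pi_k}(r_k)+2\lambda^2N_{\pi_k}(r^*)\le8D_k+\frac\lambda2D^*.$$
Since $\ell_{\pi_k}$ is affine, $\ell_{\pi_k}(\tilde r)-\ell_{\pi_k}(r_k)=\lambda(g_k+D^*-D_k)$. The terms in $D^*$ cancel, leaving
$$F_k(\hat r)\ge F_k(\tilde r)-\xi\ge\lambda g_k-17D_k-\xi.\tag{17}$$

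**Contraction.** If the proposal is accepted, (15), (16) and (17) give
$$g_{k+1}+32D_{k+1}\le g_k-F_k(\hat r)-D_k\le(1-\lambda)g_k+16D_k+\xi.$$
If it is rejected, then $g_{k+1}=g_k$ and $D_k'=D_k$, and (17) gives $\lambda g_k\le17D_k+\xi$. Hence
$$g_{k+1}+32D_{k+1}\le g_k+D_k\le(1-\lambda)g_k+18D_k+\xi.$$
As $18\le32(1-\lambda)$, in both cases
$$g_{k+1}+32D_{k+1}\le(1-\lambda)(g_k+32D_k)+\xi.$$
Iterate this inequality, bound $g_0$ by $\ell^*-\ell(r_0)$, and take the supremum over $r^*$. ∎

### A.6 Proof of Theorem 8

**Construction.** Let $I=\{-2b,\dots,2b\}$ and $m=|I|=4b+1$. The actions are $\pm1$. From the initial state $o$, either action leads to a uniformly random state $i\in I$. At $i$, action $a$ leads to an absorbing state $(i,a)$.

For $y\in[0,b]$, the reward $r_y$ is zero at $o$. It equals $a(y-i)/H$ for action $a$ at $i$, and at every step in the state $(i,a)$. This segment of rewards has diameter $B=b/H$. The expert is $\pi_{r_b}$, and the initial reward has $y=0$.

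The optimal policy satisfies $\pi_{r_y}(a|i)\propto e^{a(y-i)}$ and is uniform elsewhere. Writing $\ell(y)=\ell(r_y)$, we obtain
$$\ell'(y)=\gamma\big(f(b)-f(y)\big),\qquad f(y):=\frac1m\sum_{i\in I}\tanh(y-i).$$
The function $f$ is increasing and $f(0)=0$. For $y\in[0,b]$,
$$m\big(f(y+1)-f(y)\big)=\tanh(2b+y+1)+\tanh(2b-y)\in[1,2].$$
In particular $f(b)\le2b/m\le1/2$. By concavity of $\ell$,
$$\ell(b)-\ell(0)\ge\frac b2\,\ell'(b/2)\ge\frac{\gamma b^2}{4m},\qquad\ell(y)-\ell(0)\le y\,\ell'(0)\le\frac{2\gamma by}m.$$
Halving the gap therefore requires $y\ge b/16$.

**Certified steps are short.** Consider an update $y\to y+\Delta$ with $\Delta>0$. Its advantage is $\Delta(a-\tanh(y-i))$ at state $i$ and zero at all other states.

The number $f(y)\ge0$ is the average of the decreasing sequence $\tanh(y-i)$. So there is a distribution $\nu$ on two consecutive indices $i_0,i_0+1$ with $\mathbb E_\nu\tanh(y-i)=f(y)$ and $\tanh(y-i_0)\ge f(y)$. Both indices satisfy $y-i\ge-1$. Hence $\pi_{r_y}(+1|i)\ge1/(1+e^2)>1/9$ on the support of $\nu$.

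Define a second MDP $\mathcal M'$ by changing the transitions at $o$. Action $+1$ now leads to $i$ with probability $\nu(i)$, and action $-1$ leads to $i$ with probability $(1-\nu(i))/(m-1)$. Let $\pi'$ play $+1$ at $o$ with probability $1/m$ and agree with $\pi_{r_y}$ elsewhere. Give $\mathcal M'$ the old reward $\log\pi'$, for which $\pi'$ is optimal, and the same reward change $\delta$.

Under $\pi'$ the state $i$ is still uniform. Both actions at $o$ give $\tanh(y-i)$ the mean $f(y)$, so the advantage at $o$ is still zero. Every rollout penalty therefore takes the same value on the two instances.

In $\mathcal M'$, under the new reward, $V^{\pi'}(o)=\gamma\Delta f(y)$. On the support of $\nu$,
$$V^*(i)=\log\mathbb E_{a\sim\pi'}e^{a\Delta}\ge\Delta-\log9.$$
It follows that $V^*(o)\ge\gamma(\Delta-\log9)-\log m$. Validity now gives
$$\mathsf P\ge\gamma\Delta\big(1-f(y)\big)-\log(9m).$$
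In the original MDP, the surrogate gain is $\gamma\Delta(f(b)-f(y))$. A certified step must therefore satisfy $\gamma\Delta(1-f(b))\le\log(9m)$, and so $\Delta\le2\log(9m)/\gamma$. Steps with $\Delta\le0$ do not increase $y$. Reaching $y\ge b/16$ thus takes at least $\gamma b/(32\log(36b+9))$ steps. ∎
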